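# Statistical Query and Lattice-Based Hardness of Pareto Optimality under Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto optimality (PO) asks a reward model to respect every comparison on which all annotators agree. Standard loss-based training violates it. Nasipuri, Ray Chowdhury and Roy (2026) enforce it with per-candidate slack, and ask whether a deployable reward with few violations can be found efficiently. We study this question when annotators have linear rewards in $d$ arbitrary features and the learner sees anonymous votes on sampled pairs.

For every $C$ there is a $c>0$ with the following property. There are instances with two annotators, who agree on a $1-d^{-c}$ fraction of all candidate pairs, on which a learner making $d^C$ statistical queries of tolerance $d^{-C}$ to single votes orders at most a $\frac12+d^{-c}$ fraction of the unanimous pairs correctly. The learner may output any reward function. With more annotators and comparisons made within prompts, the same holds when every pair receives up to $d^c$ votes. For single votes within prompts, we also exclude a constant advantage over chance for all polynomial-time algorithms, assuming subexponential hardness of continuous Learning with Errors.

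The obstacle is computational. A violation rate of $\epsilon$ is attainable from polynomially many single votes if time is unlimited, and by a linear program if each pair receives $O(d\log(d/\epsilon))$ votes.

## 1 Introduction

A reward model turns the comparisons of many annotators into one score, which is then applied to responses that no annotator has seen. The least one can ask of it is Pareto optimality (PO): if everyone prefers $a$ to $b$, then $a$ gets the higher reward. Ge et al. (2024a) show that a linear reward fitted with the Bradley–Terry–Luce (BTL) loss can fail this requirement, even when every annotator is linear. They also give a rule that satisfies it.

Nasipuri, Ray Chowdhury and Roy (2026) ask what enforcing such axioms costs. They add a slack to each candidate's linear reward and minimize the total slack by linear programming. Candidates far outnumber features in practice, and a slack cannot be evaluated on a new response. They therefore ask whether one can efficiently obtain a deployable reward that minimizes PO and majority violations.

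Both remedies take the unanimous pairs as input. A learner often has less, namely a few votes on each of a small fraction of the pairs, with no record of who cast them. Can a better loss or a richer model achieve PO from such data? We give evidence that in the worst case no efficient method can, even approximately, and even when the annotators almost never disagree.

### 1.1 The Linear Social Choice Model with Anonymous Feedback

Each *candidate* $a$ is a prompt-response pair with a distinct feature vector $x_a\in\mathbb R^d$. There are finitely many annotators, called *voters*. As in Ge et al. (2024a), all voters are *linear*: voter $i$ has a parameter $\theta_i$ and prefers $a$ to $b$ when $\langle\theta_i,x_a-x_b\rangle>0$. Voters have no ties between distinct candidates that are compared.

A *design* is a distribution over ordered pairs of candidates. We use two kinds.

- The *uniform design* draws both candidates independently and uniformly from a finite set. It corresponds to counting violations over all pairs. If the two draws coincide, the vote is a fair coin.
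- A *prompt-wise design* draws a prompt from some distribution and compares its two responses.

An *instance* consists of candidates, voters and a design. An *observation with panel size $R$* consists of the features of a pair drawn from the design, together with the tally of $R$ voters drawn independently and uniformly. The case $R=1$ is a *single vote*.

**Example 1.** Let $x_a=(1,0)$, $x_b=(0,0)$ and $x_c=(2,5)$, and take $\theta_1=(1,1)$ and $\theta_2=(1,-1)$. The rankings are $c\succ a\succ b$ and $a\succ b\succ c$. The pair $(a,b)$ is unanimous, while an anonymous vote on a pair containing $c$ is a fair coin.

Our hard instances use the same cancellation. Candidates like $c$ will be rare, and the two relevant directions will be hidden among many features.

### 1.2 Our Contributions

(i) We prove that two linear voters make PO hard for statistical query learners that see single votes, even under the uniform design (Theorem 1). The voters agree on a $1-o(1)$ fraction of the pairs. Yet with polynomially many queries of inverse polynomial tolerance, a learner violates about half of the unanimous pairs, whatever class of rewards it uses.

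(ii) We show that small panels do not help. Under prompt-wise designs, such learners need $d^{\Omega(1)}$ votes per pair to gain a constant advantage over chance (Theorem 2). In the other direction, $O(d\log(d/\epsilon))$ votes per pair let a linear program reach violation rate $\epsilon$ under every design (Proposition 2).

(iii) For single votes, prompt-wise designs and an unrestricted number of voters, we exclude a constant advantage for all polynomial-time algorithms, assuming subexponential hardness of continuous Learning with Errors (Theorem 3).

(iv) We observe that $O(d/\epsilon^4)$ single votes give violation rate $\epsilon$ when time is unlimited (Proposition 1). So the lower bounds are not caused by missing information.

### 1.3 Related Work

The negative results of Ge et al. (2024a) concern loss-based rules and rules that read only the majority relation. Hollender and Kraiczy (2026) extend the former to polynomial rewards of bounded degree, and recover PO when comparison directions are uniform on a sphere. These results exhibit a violated pair for particular families of rules. Ours concern every learner within a resource bound, and about half of the unanimous pairs.

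Ge et al. (2026) estimate the average voter from one suitably chosen comparison per person. Ge, Juba and Vorobeychik (2024b) learn a single noisy linear utility under well-behaved features. Our features and pairs are not under the learner's control.

The closest technical work is on halfspaces with noisy labels, and we borrow three ideas from it.

- Daniely (2016), Diakonikolas and Kane (2022) and Tiegel (2023) use a low-degree polynomial that follows a periodic pattern only over the central range of a hidden sum.
- Nasser and Tiegel (2022) hide the label in a very small shift of the central part of a periodic distribution. At noise level $\frac12$, their construction is close to a prompt-wise analogue of Theorem 1.
- Diakonikolas and Kane (2022) and Diakonikolas et al. (2022) vary the period so that labels mix in the tails. We use this in Theorem 3.

In those works an adversary chooses the noise. Here every dissenting vote must come from a linear voter who respects every unanimous pair. In addition, Theorem 1 must hide the comparisons between all pairs of candidates, and Theorem 2 must hide where the voters disagree.

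## 2 Pareto Optimality on Unseen Pairs

Let $w_{a\succ b}$ be the fraction of voters who prefer $a$ to $b$. The *mean vote* is $K(a,b)=2w_{a\succ b}-1$, and a pair is *unanimous* if $|K|=1$. A *reward* is any function $r$ of the feature vector. Linear rewards with slack are a special case.

**Definition 1 (PO score).** The *PO score* of $r$ is the probability that $r$ strictly orders a pair as the voters do, conditioned on the pair being unanimous. Its *violation rate* is the probability that a pair is unanimous and is not so ordered.

A PO reward has score $1$, and a random ranking has expected score $\frac12$. Write $\chi_r(a,b)=\operatorname{sign}(r(a)-r(b))$. If at most a $\zeta$ fraction of pairs is not unanimous and the score of $r$ is at least $\frac12+\epsilon$ with $\epsilon\ge 0$, then

$$\mathbb E[\chi_rK]\ \ge\ 2\epsilon(1-\zeta)-\zeta. \tag{1}$$

Single votes carry enough information to approximate PO. This follows from standard tools (Appendix A).

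**Proposition 1 (Few votes suffice with unlimited time).** There is a learner that, on every instance, uses $O(d/\epsilon^4)$ single votes and with probability $9/10$ outputs a linear reward with violation rate at most $\epsilon$.

To study computation we use the statistical query model of Kearns (1998). A *query* is a function $\varphi$ from observations to $[-1,1]$. A *valid answer* is any number within a given tolerance of $\mathbb E\varphi$. The model covers training any architecture through bounded expected gradients that are known to that tolerance.

**Definition 2.** A learner is *$d^C$-bounded* if it makes at most $d^C$ adaptive queries of tolerance $d^{-C}$ and then outputs a reward. Its running time is unrestricted. A family of instances *defeats it at level $\epsilon$* if, on some instance of the family and with some valid answers, its PO score is at most $\frac12+\epsilon$ with probability at least $1-1/d$.

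## 3 A Lower Bound with Two Voters

**Theorem 1 (Two voters suffice for hardness).** For every $C\ge1$ there is a $c>0$ such that, for all large $d$, some family of instances with single votes defeats every $d^C$-bounded learner at level $d^{-c}$. Each instance has two linear voters, the uniform design, and integer features of $O_C(\log^2d)$ bits. At least a $1-d^{-c}$ fraction of its pairs is unanimous.

Theorems 1 and 2 share one construction. Fix $C$, let $d$ be large, and put

$$k=6\lceil20C\log_2d\rceil,\qquad N=2^{k/6},\qquad Q=N^3.$$

Thus $d^{20C}\le N\le 2d^{20C}$ and $Q^4=4^k$. A *block* is a vector $\xi\in\{0,\dots,Q-1\}^{4k}$. A *key* is a set $S\subset[4k]$ of size $k$. Given a key, write

$$\sum_{i\in S}\xi_i=JQ+\tau,\qquad 0\le\tau<Q.$$

We call $J$ the *carry* and $\tau$ the *payload*. A block is *valid* if $\tau<N$. It is *central* if $|J-k/2|\le W$, where $W=\lfloor\alpha k\rfloor$ for a small constant $\alpha$. For $\tau<N$, let $P_\tau$ be the uniform distribution on blocks with payload $\tau$.

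The first lemma says that a linear voter who knows the key can read the payload of a central block.

**Lemma 1 (Reading the payload).** There is an $\alpha=\alpha(C)\in(0,\frac1{10}]$ such that the following holds with $c=\alpha^2$. There are at most $\sqrt d$ monomials in $\xi$ of degree at most $3(2W+1)$. For each key there are polynomials $p,y$ of at most this degree such that, for valid blocks $\xi,\xi'$:

(a) If $\xi$ is central, then $|p(\xi)-\tau|\le\frac1{10}$ and $|y(\xi)|\le\frac1{10}$.

(b) If $\xi$ is not central, then $|y(\xi)|>|p(\xi)|+N$. If in addition $\xi'$ has a different payload, then $|y(\xi)-y(\xi')|>|p(\xi)-p(\xi')|$.

(c) Under each $P_\tau$, the block is central with probability at least $1-d^{-10c}$.

The second says that a partial view reveals almost nothing about the payload, even together with the carry.

**Lemma 2 (Partial views).** Let $B\subset S$ with $|B|\le k-2$. Under each $P_\tau$, the vector $\xi_B$ is uniform. Given any value of $\xi_B$, the laws of $J$ under $P_\tau$ and $P_0$ are within total variation distance $N/Q$.

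*Proof sketch of Theorem 1.* The candidates are the valid blocks, the features are the monomials, and the voters have rewards $p+y$ and $p-y$. Both rank central blocks by payload. When a non-central block is compared with a block of different payload, their votes cancel. By Lemma 2, the vote is almost independent of any $k-2$ key coordinates of the two candidates. A single query cannot exploit larger sets of coordinates for more than a tiny fraction of the keys. The complete proof is in Appendix B.

**Comparison with the slack programs.** With two voters, the strict majority pairs are exactly the unanimous pairs, and either voter's parameter satisfies all of them. The instances are therefore linearly realizable in the sense of Nasipuri et al. (2026), and their optimal slack is zero for a small enough margin. Given the whole profile, their programs find a reward with no violations, but that input has superpolynomial size in $d$. If votes carried the voter's name, a linear program on $\tilde O(d/\epsilon)$ votes of one voter would give violation rate $\epsilon$. The hardness comes from erasing this one bit from each observation.

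## 4 Collecting More Votes per Pair

A natural response is to show each pair to a panel and keep the pairs on which the panel agrees. Panels also reveal where disagreement occurs, and in the construction above this exposes the key. How large must they be in general? The proofs for this section are in Appendix C.

### 4.1 Small Panels

**Theorem 2 (Polynomial panels are necessary).** For every $C\ge1$ there is a $c>0$ such that, for all large $d$ and every panel size $R\le d^c$, some family of instances defeats every $d^C$-bounded learner at level $d^{-c}$. Each instance has $d^{O(C)}$ linear voters, a prompt-wise design, and integer features of $O_C(\log^2d)$ bits. At least a $1-d^{-c}$ fraction of its pairs is unanimous.

In particular, panels of size $d^{o(1)}$ are insufficient for every polynomial query bound. The extra ingredient is that a panel cannot distinguish a population of mostly unanimous pairs from a suitable population with no unanimous pair.

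**Lemma 3 (Hiding unanimity).** Let $0<\delta\le1/(2R^2)$. There are symmetric probability measures $\mu_0$ on $[-1,1]$ and $\mu_1$ on $[-1+\delta,1-\delta]$ that have the same first $R$ moments and satisfy $\mu_0(\{-1,1\})\ge1-\delta R^2$.

*Proof sketch of Theorem 2.* A prompt consists of many blocks with independent keys and a common payload. Each voter reads one block and compares its payload with a personal threshold, so the payload controls the mean vote. A few non-central blocks affect only a few voters. We choose the payload so that the mean vote has law close to $\mu_0$ when all blocks are central, and close to $\mu_1$ when a few are not. The tally then says almost nothing about the carries, and Lemma 2 hides the payload.

### 4.2 Large Panels

Panels of nearly linear size remove the difficulty. The argument is the classical use of Helly's theorem for supermajorities; compare Greenberg (1979).

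**Proposition 2 (Nearly linear panels suffice).** Let $0<\epsilon<\frac12$. For suitable $q=O\big(\frac d\epsilon\log\frac1\epsilon\big)$, draw $q$ observations with panel size $R\ge(d+1)\ln(40q)$. Impose $\langle\theta,x_a-x_b\rangle\ge1$ whenever an entire panel prefers $a$ to $b$. On every instance, with probability $9/10$, this linear program is feasible and each of its solutions has violation rate at most $\epsilon$.

Up to scaling, these are the PO constraints of Nasipuri et al. (2026) with zero slack.

## 5 Beyond Statistical Queries

The query model does not cover methods such as lattice reduction, and we make no claim that the instances above resist them. For general algorithms we use a different construction, based on continuous Learning with Errors (CLWE).

In dimension $\ell$, put $\gamma=2\sqrt\ell$ and $\beta=\ell^{-2}$. A sample is a pair $(v,z)$, where $v\in\mathbb R^\ell$ has density $e^{-\pi\|v\|^2}$. In the *planted* case,

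$$z=\gamma\langle w,v\rangle+\eta \pmod 1.$$

Here $w$ is a uniformly random unit vector common to all samples, and the independent noise $\eta$ has density proportional to $e^{-\pi\eta^2/\beta^2}$. In the *null* case, $z$ is uniform on $[0,1)$ and independent of $v$. As is usual for this problem, we allow exact arithmetic on real numbers.

**Assumption 1.** For some $a>\frac12$, no algorithm running in time $2^{\ell^a}$ distinguishes the two cases with constant advantage.

Bruna et al. (2021) introduced CLWE and gave a quantum reduction to it from worst-case lattice problems with polynomial approximation factors.

**Theorem 3 (Hardness for all efficient algorithms).** Fix $0<\epsilon<\frac12$. Consider instances with any number of linear voters, real features and a prompt-wise design, in which at least a $1-\epsilon$ fraction of pairs is unanimous. Under Assumption 1, no $\operatorname{poly}(d)$-time algorithm using single votes outputs, on every such instance and with probability $2/3$, a $\operatorname{poly}(d)$-time computable reward with PO score at least $\frac12+\epsilon$.

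*Proof sketch.* We use $\operatorname{sign}\sin(2\pi z)$ as the vote, after rescaling each sample by a slightly different hidden factor. For most prompts this leaves the vote determined. In the tails it damps the oscillation of the mean vote, which therefore has small total variation. Any such mean vote is an average of signs of low-degree polynomials, and these are the voters. The complete proof is in Appendix D.

## 6 Discussion and future work

For worst-case features, our results attribute the failure of PO to the form of the feedback. Within the models studied, changing the loss or enlarging the reward class cannot repair it. Identifying the annotators can, provided one of them answers enough questions, and so can very large panels. The hard features are artificial, and we draw no conclusion about particular language model embeddings.

Several questions remain. Is a panel size of $d^{1-o(1)}$ necessary? Does Theorem 2 hold under the uniform design? Does it help to know that two votes on different pairs came from the same person? Can Theorem 3 be proved for two voters?

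## A Deferred Proof from Section 2

**Proof of Proposition 1.** Let $\mathcal F$ be the convex hull of the functions $(a,b)\mapsto\operatorname{sign}\langle\theta,x_a-x_b\rangle$. Each of these is a difference of two halfspace indicators, and convex hulls preserve Rademacher complexity. So the Rademacher complexity of $\mathcal F$ on $q$ samples is $O(\sqrt{d/q})$.

Encode votes as $\pm1$, and let $\hat K\in\mathcal F$ minimize the empirical squared loss. The conditional mean of the vote is $K\in\mathcal F$. The standard symmetrization and contraction bound gives $\mathbb E\|\hat K-K\|_2^2=O(\sqrt{d/q})$.

Output a random $\theta$ from the mixture defining $\hat K$. It violates a given unanimous pair with probability at most $|\hat K-K|$. Its expected violation rate is therefore $O((d/q)^{1/4})$, and Markov's inequality completes the proof. ∎

## B Deferred Proofs from Section 3

We use the Markov brothers' inequality: a polynomial $g$ of degree $n$ on an interval of length $L$ satisfies $\|g'\|_\infty\le(2n^2/L)\|g\|_\infty$.

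**Proof of Lemma 1.** Let $V$ be the set of the $h=2W+1$ integers within distance $W$ of $k/2$. Then $h$ is odd and $h\le k/4$. Define

$$Z(s)=\frac1{h!}\prod_{j\in V}(s-j),\qquad T(s)=\sum_{j\in V}\frac{Z(s)^2}{(s-j)\,Z'(j)^2}.$$

The polynomial $T$ has degree less than $2h$, and $T(j)=0$ and $T'(j)=1$ for all $j\in V$.

On $[0,k]$, both $|Z(s)|$ and $|Z(s)/(s-j)|$ are at most $k^h/h!\le(ek/h)^h$. If $j$ is the $(i+1)$-st element of $V$, then $1/|Z'(j)|=h\binom{h-1}i\le h2^h$. Together with the Markov brothers' inequality, this bounds $|Z|,|Z'|,|T|,|T'|,|T''|$ on $[0,k]$ by $2^{O(\alpha\log(1/\alpha))k}\operatorname{poly}(k)$. The number $\binom{4k+3h}{3h}$ of monomials obeys the same bound. Since $k=O(C\log d)$, we can fix $\alpha$ so that all these quantities are at most $\sqrt d$ for large $d$.

For a block put $s=Q^{-1}\sum_{i\in S}\xi_i=J+\tau/Q\in[0,k]$, and set

$$p=Q\,T(s),\qquad y=N^4Z(s)^3.$$

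(a) For a valid central block, $J\in V$ and $0\le s-J\le N^{-2}$. Taylor's theorem gives $|p-\tau|\le Q\sqrt d\,N^{-4}=\sqrt d/N$. It also gives $|Z(s)|\le\sqrt d\,N^{-2}$, so $|y|\le d^{3/2}N^{-2}$. Both bounds are below $\frac1{10}$.

(b) For a valid non-central block, $s\ge\max V+1$ or $s\le\min V-\frac12$. Since $h$ is odd, $Z$ is positive on the first half-line and negative on the second. On both,

$$|Z|\ge\frac{(h-1)!}{2\,h!}\ge\frac2k,\qquad Z'\ge\frac{(h-1)!}{h!}\ge\frac4k.$$

For the second bound, all terms in the product rule are positive, and we keep the one that omits the nearest root. Hence $|y|\ge N^4/k^3>N^3\sqrt d+N\ge|p|+N$.

Let $s'$ belong to a valid block with a different payload, so that $s'\ne s$. We claim that

$$|Z(s)^3-Z(s')^3|\ge|s-s'|/k^4.$$

If $s'$ lies on the same half-line as $s$, this follows from $(Z^3)'\ge48/k^3$. Otherwise $s'$ lies on the other half-line or comes from a central block, for which $|Z(s')|\le 1/k$. The left side is then at least $1/k^3$, and $|s-s'|\le k$. This proves the claim. Therefore

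$$|y(\xi)-y(\xi')|\ge N^4k^{-4}|s-s'|>N^3\sqrt d\,|s-s'|\ge|p(\xi)-p(\xi')|.$$

(c) Under $P_\tau$, any $k-1$ key coordinates are independent and uniform. Their sum divided by $Q$ has mean within $1$ of $k/2$, and differs from $s$ by less than $1$. A non-central block has $|s-k/2|\ge W$. By Hoeffding's inequality this has probability at most $2e^{-2(W-2)^2/k}\le e^{-\alpha^2k}\le d^{-10c}$. ∎

**Proof of Lemma 2.** Any $k-1$ key coordinates are independent and uniform under $P_\tau$, which gives the first claim. Choose $i\in S\setminus B$. Under $P_0$, the coordinate $\xi_i$ is uniform given $\xi_B$. Adding $\tau$ to $\xi_i$ modulo $Q$ maps $P_0$ to $P_\tau$ and fixes $\xi_B$. It changes the carry only if the addition wraps around, which has conditional probability $\tau/Q\le N/Q$. ∎

The next lemma passes from partial views to queries. Inner products, norms and conditional expectations refer to the uniform measure.

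**Lemma 4.** Let $\xi$ range over a finite product space $\Omega^I$. Let $S\subset I$ be a random set of fixed size $\kappa$ with $\Pr[A\subset S]\le4^{-|A|}$ for all $A$. For $F:\Omega^\kappa\to\mathbb R$ put $F^S(\xi)=F(\xi_S)$. Then every $\varphi:\Omega^I\to[-1,1]$ satisfies

$$\mathbb E_S\langle\varphi,F^S\rangle^2\le\mathbb E_B\big\|\mathbb E[F\mid\xi_B]\big\|^2,$$

where $B$ contains each of the $\kappa$ arguments of $F$ independently with probability $\frac14$.

*Proof.* Use the orthogonal decomposition of functions on a product space (O'Donnell, 2014, §8.3). It writes $F=\sum_AF_A$, with $\mathbb E[F\mid\xi_B]=\sum_{A\subset B}F_A$, and components with different index sets are orthogonal. The components of $F^S$ are indexed by subsets of $S$. By Cauchy–Schwarz,

$$\langle\varphi,F^S\rangle^2\le\Big(\sum_{A\subset S}4^{|A|}\|\varphi_A\|^2\Big)\Big(\sum_{A\subset[\kappa]}4^{-|A|}\|F_A\|^2\Big).$$

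The first factor has expectation at most $\|\varphi\|^2\le1$. The second equals the right side of the lemma. ∎

A uniformly random key satisfies the hypothesis on $S$, and so does the union of independent keys in several blocks. Call a key *exposed* if $B$ contains at least $k-1$ of its coordinates. This has probability at most $k4^{-(k-1)}=4kQ^{-4}$.

**Lemma 5.** Consider instances indexed by a random $S$, with observation laws $\mathcal P_S$, each with at least a $1-d^{-2c}$ fraction of unanimous pairs. Let $\mathcal P_*$ be a law under which the tally is independent of the features and the average vote has mean zero. Suppose that every query satisfies

$$\mathbb E_S\big|\mathbb E_{\mathcal P_S}\varphi-\mathbb E_{\mathcal P_*}\varphi\big|\le d^2/N. \tag{2}$$

Then the family defeats every $d^C$-bounded learner at level $d^{-c}$.

*Proof.* Answer each query with its expectation under $\mathcal P_*$ whenever that is valid, and truthfully otherwise.

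Fix the learner's coins and run it on the answers given by $\mathcal P_*$. This produces at most $d^C$ queries and a reward $r$, none of which depends on $S$. Add one more query, namely $\chi_r$ times the average vote. By (2) and Markov's inequality, the answers from $\mathcal P_*$ are valid for all these queries, except with probability $(d^C+1)d^{C+2}/N\le1/d$ over $S$.

When they are valid, the learner outputs $r$, and $\mathbb E[\chi_rK]\le d^{-C}$. By (1), its score is below $\frac12+d^{-c}$. Averaging over the coins shows that some fixed $S$ has the required property. ∎

**Proof of Theorem 1.** For a key $S$, let the candidates be all valid blocks. Their features are the monomials of Lemma 1, padded with zeros to dimension $d$. The feature map is injective, does not depend on $S$, and has entries of $O(k^2)$ bits. A uniform candidate has a uniform payload in $\{0,\dots,N-1\}$.

The voters have rewards $p+y$ and $p-y$, perturbed slightly to break ties without changing any strict comparison. Consider candidates with payloads $\tau\ne\tau'$. If both are central, both voters order them by payload, by Lemma 1(a). Otherwise the voters disagree, by Lemma 1(b). So, except on the event $\tau=\tau'$ of probability $1/N$, the mean vote equals

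$$K^\circ=\mathbf 1\{\text{both central}\}\operatorname{sign}(\tau-\tau').$$

The unanimous fraction is at least $1-2d^{-10c}-1/N\ge1-d^{-2c}$.

It remains to prove (2) for a uniformly random key, where $\mathcal P_*$ draws two uniform blocks and a fair vote. Replacing $K$ by $K^\circ$ changes the expectation of a query by at most $2/N$. After this replacement, let $H_o(\xi,\xi')$ be the joint density of the two blocks and the vote $o\in\{-1,1\}$, relative to uniform blocks. It is a fixed function of the key coordinates, and $0\le H_o\le(Q/N)^2$.

Apply Lemma 4 to $F=H_o-\frac12$, treating $(\xi_i,\xi_i')$ as one coordinate. Suppose the key is not exposed. By Lemma 2, the revealed coordinates are uniform, and given them the two payloads are independent and uniform. Also by Lemma 2, the conditional probability that both blocks are central is within $2N/Q$ of a number that does not depend on the payloads. Since $\operatorname{sign}(\tau-\tau')$ averages to zero, $|\mathbb E[F\mid\xi_B,\xi'_B]|\le N/Q=N^{-2}$.

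Adding the exposed case, the right side of Lemma 4 is at most

$$N^{-4}+4kQ^{-4}(Q/N)^4=(4k+1)N^{-4}.$$

Summing over the two votes bounds the left side of (2) by $2/N+2\sqrt{4k+1}\,N^{-2}\le d^2/N$. Lemma 5 completes the proof. ∎

## C Deferred Proofs from Section 4

**Proof of Lemma 3.** Put $a=1-\delta$, and let $g$ be a polynomial of degree at most $R$. The Markov brothers' inequality gives $|g'|\le R^2\|g\|_{[-1,1]}$ on $[-1,1]$. As $\delta R^2\le\frac12$, it follows that $\|g\|_{[-1,1]}\le2\|g\|_{[-a,a]}$. Hence the functional

$$\Lambda(g)=\tfrac12\big(g(1)+g(-1)-g(a)-g(-a)\big)$$

satisfies $|\Lambda(g)|\le2\delta R^2\|g\|_{[-a,a]}$.

By the Hahn–Banach and Riesz theorems, $\Lambda$ is represented by a signed measure $\nu=\nu^+-\nu^-$ on $[-a,a]$ of total variation at most $2\delta R^2$. Since $\Lambda(1)=0$, the two parts have the same mass $m\le\delta R^2$. The probability measures

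$$\frac{\operatorname{Unif}\{-1,1\}+\nu^-}{1+m},\qquad\frac{\operatorname{Unif}\{-a,a\}+\nu^+}{1+m}$$

agree on polynomials of degree at most $R$. Averaging each with its reflection gives $\mu_0$ and $\mu_1$. ∎

**Proof of Theorem 2.** Keep the parameters of Section 3. Put $M=\lceil d^{5c}\rceil\le\sqrt d$ and $\delta=k/M$. Then $\delta R^2\le kd^{-3c}$, so Lemma 3 applies.

**Prompts and voters.** Choose $M$ independent uniform keys. A prompt $\xi$ is a tuple of $M$ valid blocks, one for each key, with a common payload $\tau$. Let $x(\xi)$ list the monomials of each block, padded to dimension $d$. The two responses have features $x(\xi)$ and $-x(\xi)$.

Let $p_i,y_i$ be the polynomials of Lemma 1 for block $i$. For each $i\in[M]$, each $u\in\{\frac12,\frac32,\dots,N-\frac32\}$ and each choice of sign, there is one voter, with

$$\langle\theta,x(\xi)\rangle=p_i-u\pm y_i.$$

If block $i$ is central, this voter's vote is $\operatorname{sign}(\tau-u)$. If it is not, the two choices of sign give opposite votes. So if $f=f(\xi)$ is the fraction of non-central blocks, the mean vote is

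$$K(\tau,f)=(1-f)\Big(\frac{2\tau}{N-1}-1\Big).$$

**The distribution of prompts.** Define a law $\rho(\cdot\mid f)$ on payloads as follows. Draw a number from $\mu_0$ if $f=0$, and from $\mu_1$ if $0<f\le\delta$. Then take the $\tau$ for which $K(\tau,f)$ is nearest to that number. The rounding error is at most $1/(N-1)$. If $f>\delta$, take $\tau=0$.

Let $b_o(K)$ be the probability of tally $o\in\{0,\dots,R\}$ when the mean vote is $K$. It is a polynomial of degree at most $R$ and is $(R/2)$-Lipschitz on $[-1,1]$. Put $\omega(o)=\int b_o\,d\mu_0=\int b_o\,d\mu_1$. Then

$$\Big|\sum_\tau\rho(\tau\mid f)\,b_o(K(\tau,f))-\omega(o)\Big|\le\frac RN\qquad\text{whenever }f\le\delta. \tag{3}$$

On arbitrary tuples of blocks define

$$H_o(\xi)=\sum_{\tau<N}Q^M\,\mathbf 1\{\text{all payloads equal }\tau\}\;\rho(\tau\mid f(\xi))\;b_o\big(K(\tau,f(\xi))\big),$$

and let $\Gamma=\sum_o\mathbb E H_o$. The design gives prompts the density $\Gamma^{-1}\sum_oH_o$ relative to uniform tuples. Then $H_o/\Gamma$ is the joint density of the prompt and the tally.

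Let $\mathcal P_*$ draw a uniform tuple and an independent tally from $\omega$. Its average vote has mean zero because $\mu_0$ is symmetric. We apply Lemma 4 to $F=H_o-\omega(o)$.

**No key is exposed.** Write $\mathbb E_\tau$ for expectation over $M$ independent blocks with payload $\tau$. Since $\xi_B$ is uniform under each of these laws,

$$\mathbb E[H_o\mid\xi_B]=\sum_{\tau<N}\mathbb E_\tau\big[\rho(\tau\mid f)\,b_o(K(\tau,f))\,\big|\,\xi_B\big].$$

For fixed $\tau$, the integrand lies in $[0,1]$ and depends only on the carries. By Lemma 2, replacing $\mathbb E_\tau$ by $\mathbb E_0$ changes each term by at most $MN/Q$. It therefore changes the sum by at most $MN^2/Q=M/N$. Now (3) gives

$$\big|\mathbb E[F\mid\xi_B]\big|\le\frac{M+R}N+\Pr\nolimits_0[f>\delta\mid\xi_B].$$

The event $f>\delta$ requires more than $k$ non-central blocks. By Lemma 1(c), its probability is at most $(Md^{-10c})^k\le2^{-k}=N^{-6}$. Therefore

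$$\big\|\mathbb E[F\mid\xi_B]\big\|\le(M+R)/N+N^{-3}\le d/N.$$

Taking $B=\emptyset$ also shows that $|\Gamma-1|\le(R+1)d/N$.

**Some keys are exposed.** For a block whose key is not exposed, $Q\cdot\mathbf 1\{\text{payload}=\tau\}$ has conditional expectation $1$. So if $j\ge1$ keys are exposed, $|\mathbb E[F\mid\xi_B]|\le NQ^j$. The contribution of these cases to the right side of Lemma 4 is at most

$$\sum_{j\ge1}(4kMQ^{-4})^jN^2Q^{2j}\le8kMN^2Q^{-2}\le N^{-2}.$$

**Conclusion.** The right side of Lemma 4 is at most $2d^2/N^2$ for each tally. Omitting the factor $\Gamma^{-1}$ changes the expectation of a query by at most $|\Gamma-1|$. So the left side of (2) is at most $(R+1)(1+\sqrt2)d/N\le d^2/N$.

A prompt is unanimous if $f=0$ and $\tau\in\{0,N-1\}$. By Lemmas 1(c) and 3, this has probability at least

$$\Gamma^{-1}(1-Md^{-10c})(1-\delta R^2)\ge1-d^{-2c}.$$

Lemma 5 completes the proof. ∎

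**Proof of Proposition 2.** A comparison opposed by at least a $1/(d+1)$ fraction of voters is supported by an entire panel with probability at most $e^{-R/(d+1)}$. There are $2q$ oriented comparisons. So with probability $19/20$, each imposed comparison is opposed by less than a $1/(d+1)$ fraction.

In that case any $d+1$ imposed comparisons are supported by a common voter. By Helly's theorem, all the open halfspaces $\{\theta:\langle\theta,x_a-x_b\rangle>0\}$ have a common point. A positive multiple of it solves the program.

The sets of unanimous pairs violated by linear rewards form a class of VC dimension $O(d)$. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability $19/20$ the sample meets every such set of mass greater than $\epsilon$. Every sampled unanimous pair is imposed, so no solution has violation rate greater than $\epsilon$. ∎

## D Deferred Proof from Section 5

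**Proof of Theorem 3.** Let $\zeta>0$ be a small constant depending on $\epsilon$. Put $\delta=\zeta/\gamma$ and $\operatorname{sq}(z)=\operatorname{sign}\sin(2\pi z)$.

**Generating an observation.** Draw $\sigma$ uniformly from $[1-\delta,1]$. Draw samples $(v,z)$, accepting each with probability $e^{-\pi(\sigma^{-2}-1)\|v\|^2}$, until one is accepted. The acceptance rate is $\sigma^\ell\ge e^{-\sqrt\ell}$, so $\ell e^{\sqrt\ell}$ draws suffice except with probability $e^{-\ell}$. Output the prompt $u=v/\sigma$ and the vote $\operatorname{sq}(z)$.

The prompt has density $e^{-\pi\|u\|^2}$ and is independent of $\sigma$. In the null case the vote is an independent fair coin. In the planted case it equals $\operatorname{sq}(\gamma\sigma t+\eta)$, where $t=\langle w,u\rangle$.

For the analysis, condition on $|t|\le\ell$ and $|\eta|\le1/\ell$. This changes the law of an observation by $e^{-\Omega(\ell^2)}$ in total variation. The mean vote becomes

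$$K(t)=\mathbb E_\sigma\, g(\gamma\sigma t),\qquad\text{where } g(s)=\mathbb E_\eta\operatorname{sq}(s+\eta).$$

**Most votes are determined.** We have $|K(t)|=1$ whenever the distance from $\gamma t$ to $\frac12\mathbb Z$ exceeds $\zeta|t|+1/\ell$. The exceptional values with $i\le|t|\le i+1$ have Lebesgue measure $O(\zeta(i+1)+1/\ell)$, and the density of $t$ there is $O(e^{-\pi i^2})$. Summing over $i$ gives $\Pr[|K|<1]=O(\zeta+1/\ell)$. Fix $\zeta$ so that this is at most $\epsilon/2$ for large $\ell$.

**The mean vote has small variation.** The function $g$ is continuous, is bounded by $1$, and has variation at most $4$ per period. So $K$ has variation $O(\gamma)$ on $[-1,1]$. For $|t|\ge1$,

$$K(t)=\frac1{\gamma\delta t}\int_{\gamma(1-\delta)t}^{\gamma t}g(s)\,ds,$$

and differentiating gives $|K'(t)|\le3/(\delta|t|)$. The total variation of $K$ on $[-\ell,\ell]$ is therefore $O(\gamma+\delta^{-1}\log\ell)=O_\epsilon(\sqrt\ell\log\ell)$.

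**The voters.** Write $(1+K)/2=A_1-A_2$, where $A_1,A_2$ are continuous and nondecreasing, with total increase $O_\epsilon(\sqrt\ell\log\ell)$. Let $n=2^\ell$. For $\lambda\in\{0,\frac1n,\dots,\frac{n-1}n\}$ put

$$f_\lambda(t)=\lfloor A_1(t)+\lambda\rfloor-\lfloor A_2(t)+\lambda\rfloor.$$

Since $0\le A_1-A_2\le1$, each $f_\lambda$ takes values in $\{0,1\}$. All of them equal $1$ where $K=1$, and all equal $0$ where $K=-1$. The average of $\lfloor A+\lambda\rfloor$ over $\lambda$ is $\lfloor nA\rfloor/n$, so the average of the $f_\lambda$ is within $1/n$ of $(1+K)/2$.

The function $f_\lambda$ changes value only when $A_1+\lambda$ or $A_2+\lambda$ reaches a new integer. This happens at most $h$ times, for some $h=O_\epsilon(\sqrt\ell\log\ell)$ that does not depend on $\lambda$ or $w$. Hence, outside finitely many points, $2f_\lambda-1$ is the sign of a polynomial in $t$ of degree at most $h$. We discard the null set of prompts corresponding to these points.

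Let $x(u)$ list the monomials in $u$ of degree at most $h$, so that $d=2^{O_\epsilon(\sqrt\ell\log^2\ell)}$. Give prompt $u$ two responses with features $x(u)$ and $-x(u)$. Each $f_\lambda$ is then a linear voter. We have obtained an instance in which at least a $1-\epsilon/2$ fraction of pairs is unanimous. In the planted case, each generated observation is within total variation distance $2^{-\Omega(\ell)}$ of a single vote from this instance.

**The distinguisher.** Suppose a learner as in the theorem exists. Run it, with its time bounds enforced, on generated observations. It uses $2^{o(\ell)}$ of them, so the accumulated error in total variation is $o(1)$. Using fresh observations, estimate the correlation between the vote and $\chi_r$ for the output $r$, to within $\epsilon/3$ with probability $0.99$.

In the null case the correlation is zero. In the planted case, with probability $2/3-o(1)$, inequality (1) makes it at least $2\epsilon(1-\epsilon/2)-\epsilon/2\ge\epsilon$. Comparing the estimate with $\epsilon/2$ distinguishes the cases with constant advantage in time $2^{\ell^{1/2+o(1)}}$, contradicting Assumption 1. ∎
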